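\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm,algpseudocode}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\tp}{\mathsf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

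\title{A Short Proof of Exact Support Recovery\\
for the Bit-wise MAP Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the scaling law stated by Chae and Hong for their
greedy algorithm based on \emph{bit-wise maximum a posteriori} (B-MAP)
detection: $\Oc((1+1/\SNR)K\ln N)$ noisy Gaussian measurements suffice to
recover a $K$-sparse binary signal of length $N$ in $K$ iterations. Each wrong
index is compared with the \emph{average} of the correct indices not yet found.
The dependence between iterations is removed by observing that the proxies of
the correct indices involve the wrong columns only through their sample mean.
The only estimates needed are the Gaussian and chi-square tail bounds. The
result is non-asymptotic, holds for every $K<N$, and closes the gaps in the
original argument. A refinement of the same proof justifies, and lowers, the
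explicit number of measurements used there.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

In sparse support recovery, one observes
\begin{equation}
\yv=\Am\xv+\zv, \label{eq:model}
\end{equation}
where $\Am$ is a known $M\times N$ matrix and $\zv$ is noise, and looks for the
positions of the $K$ non-zero components of $\xv$. Greedy algorithms collect
these positions one at a time. They are cheap to run, but their analysis for a
random $\Am$ needs care, because all iterations use the same matrix.

For orthogonal matching pursuit (OMP), Tropp and Gilbert \cite{TG} proved that
$\Oc(K\ln N)$ noise-free Gaussian measurements suffice. They considered an
auxiliary run of the algorithm that may select correct indices only. This
\emph{genie run} is independent of the columns outside the support, and the
correct columns are controlled by a singular-value estimate. Fletcher and
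Rangan \cite{FR} sharpened the constant and allowed noise at high
signal-to-noise ratio ($\SNR$); see also Joseph \cite{Joseph}. One-shot
correlation detectors, for which no dependence between iterations arises, are
analyzed in \cite{FRG,MS}.

Other greedy rules exploit a probabilistic model of the signal. Lee \cite{Lee}
selects indices by a posterior ratio. Chae and Hong \cite{CH} select them by
the \emph{B-MAP proxy}, which comes from a lower bound on the posterior
probability that an index is in the support. Their main result
\cite[Theorem~2]{CH} is that this algorithm recovers a $K$-sparse binary signal
in $K$ iterations from
\begin{equation}
M=\Oc\big((1+1/\delta_{\SNR})K\ln N\big) \label{eq:law}
\end{equation}
Gaussian measurements, when $K/N\to\delta_K\in(0,1)$ and
$\SNR\to\delta_{\SNR}>0$. (A journal paper \cite{CH2} followed. We have not
seen its full text, and our remarks concern \cite{CH} only.)

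The argument in \cite{CH}, which resembles that of \cite{Lee}, is the only one
we know for this theorem. It expands the proxies of one correct and one wrong
index, finds the distribution of an effective noise, and multiplies conditional
success probabilities. It is incomplete in four places. The set of earlier
decisions is treated as fixed, although it is a function of $\Am$ and $\zv$.
Dependent comparisons are multiplied as if independent. Jensen's inequality is
used in the reversed form $\EE e^{-X}\le e^{-\EE X}$. Finally, the resulting
bound $(1-1/m)^m$, with $m=K(N-K)$, tends to $1/e$ rather than $1$. The first
point is the essential one. The genie run does not settle it directly, since
every B-MAP proxy contains the sum of \emph{all} unselected columns, including
the wrong ones.

In this paper, we prove \eqref{eq:law} from two observations. First, the
average proxy of the remaining correct indices concentrates so well that we can
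take a union bound over all $2^K$ subsets of the support. Second, the genie run
sees the wrong columns only through their sample mean, and the deviations of a
Gaussian sample from its mean are independent of that mean. We therefore never
condition on earlier successes, and we need no effective-noise distribution, no
product formula, no limit computation and no singular-value estimate. The genie
run is due to \cite{TG}, and bounding the best correct index by an average is
also customary in the analysis of OMP. The Gaussian facts we use are classical.
Our contribution is the decomposition of the proxy that makes these tools
suffice. No result of \cite{CH} is assumed.

Section~\ref{sec:prelim} recalls the model and the algorithm, and
Section~\ref{sec:proxy} rewrites the proxy. The scaling law is proved in
Section~\ref{sec:main}. Section~\ref{sec:ext} contains two complements that the
proof does not need, and Section~\ref{sec:concl} closes with a question.

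%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and
$\chi^2_M$ for a chi-square variable with $M$ degrees of freedom. Two standard
Chernoff bounds will be used \cite[Section~2.1]{Wainwright}. If $G$ is a
centered Gaussian variable with variance at most $v$, then
\begin{align}
\PP(G\ge x)&\le e^{-x^2/(2v)}, && x>0, \label{eq:gauss}\\
\PP\big(|\chi^2_M/M-1|\ge x\big)&\le 2e^{-Mx^2/8}, && 0<x<1. \label{eq:chi}
\end{align}

\subsection{Problem Formulation}

Let $1\le K<N$, and let $\xv\in\{0,1\}^N$ have a fixed support $\Sc$ of size
$K$. Indices in $\Sc$ are called \emph{correct}, and the other $n=N-K$ indices
are called \emph{wrong}. In \eqref{eq:model}, the entries of
$\Am=[\av_1,\dots,\av_N]$ are i.i.d.\ $\Nc(0,1/M)$, and $\zv$ is independent of
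$\Am$ with i.i.d.\ $\Nc(0,\sigma^2)$ entries. A random support independent of
$(\Am,\zv)$ is covered by conditioning. A common non-zero value $\beta$ in
place of $1$ is covered by dividing $\yv$ by $\beta$.

\subsection{The Greedy Framework}

Put $\lambda_k=(K-k)/(N-k)$ for $k\in[K]$, and $\lambda_{K+1}=0$. Given the
selected set $\hat\Ic^{(k-1)}$ and the residual $\rv^{(k)}$, the B-MAP proxy of
\cite{CH} is
\begin{equation}
\gamma_j^{(k)}=(1-\lambda_k)\ln\frac{p_j}{1-p_j}
+\frac{1}{\sigma^2}\Big(\qv^{\tp}\av_j-\frac{\tau}{2}\|\av_j\|^2\Big),
\label{eq:proxy}
\end{equation}
where
\begin{align*}
\qv&=(1-\lambda_k)\rv^{(k)}
-\lambda_k(1-\lambda_{k+1})\sum_{\ell\notin\hat\Ic^{(k-1)}}\av_\ell,\\
\tau&=1-3\lambda_k+2\lambda_k\lambda_{k+1}.
\end{align*}
As in \cite[Theorem~2]{CH}, the prior probabilities take their default value
$p_j=1/2$, so the first term of \eqref{eq:proxy} vanishes. Algorithm~1 states
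the procedure, and $P_e=\PP(\hat\Ic^{(K)}\ne\Sc)$ denotes its error
probability.

\begin{algorithm}[t]
\caption{B-MAP for binary signals (Chae and Hong \cite{CH})}
\begin{algorithmic}[1]
\State Set $\hat\Ic^{(0)}=\emptyset$ and $\rv^{(1)}=\yv$.
\For{$k=1,\dots,K$}
\State Let $\hat i_k$ maximize $\gamma_j^{(k)}$ over
$j\notin\hat\Ic^{(k-1)}$, with ties going to the smallest index.
\State Set $\hat\Ic^{(k)}=\hat\Ic^{(k-1)}\cup\{\hat i_k\}$ and
$\rv^{(k+1)}=\rv^{(k)}-\av_{\hat i_k}$.
\EndFor
\State Return $\hat\Ic^{(K)}$.
\end{algorithmic}
\end{algorithm}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The B-MAP Proxy}\label{sec:proxy}

We split the proxy into an interference term, which depends on the set $\Tc$ of
correct indices still to be found, and a term that does not depend on the
earlier decisions.

\begin{definition}
For a non-empty $\Tc\subseteq\Sc$, let $t=|\Tc|$ and $k=K-t+1$. The means of
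the remaining correct columns and of the wrong columns are
\[
\bar\av_{\Tc}=\frac1t\sum_{i\in\Tc}\av_i,\qquad
\bv=\frac1n\sum_{j\notin\Sc}\av_j .
\]
Let $\mu_k=(t-1)/(t+n-2)\in[0,1]$, with $\mu_K=0$, and let
$\nu_k=\frac12-\mu_k$. Define
\begin{align*}
\hv_{\Tc}&=(1-\mu_k)\,t\,\bar\av_{\Tc}-\mu_k\,n\,\bv,\\
\xi_{j,k}&=\av_j^{\tp}(\zv-\nu_k\av_j)+\nu_k .
\end{align*}
Note that $|\nu_k|\le\frac12$ and $\EE\,\xi_{j,k}=0$.
\end{definition}

\begin{lemma}\label{lem:proxy}
If $\hat\Ic^{(k-1)}=\Sc\setminus\Tc$, then iteration $k$ maximizes
\begin{equation}
g_j(\Tc)=\av_j^{\tp}\hv_{\Tc}+\xi_{j,k} \label{eq:score}
\end{equation}
over the unselected indices $j$. Moreover, for each fixed $\Tc$,
\begin{gather*}
\EE\big[(\bar\av_{\Tc}-\bv)^{\tp}\hv_{\Tc}\big]=1,\\
\EE\|\bar\av_{\Tc}-\bv\|^2=\frac1t+\frac1n,\qquad
\EE\|\hv_{\Tc}\|^2\le\min(t,n).
\end{gather*}
\end{lemma}

\begin{IEEEproof}
Write $\mu=\mu_k$. We have $\rv^{(k)}=t\bar\av_{\Tc}+\zv$ and
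$\lambda_k(1-\lambda_{k+1})=(1-\lambda_k)\mu$. Hence
$\qv=(1-\lambda_k)(\hv_{\Tc}+\zv)$ and $\tau=2(1-\lambda_k)\nu_k$, so
$g_j(\Tc)=\sigma^2\gamma_j^{(k)}/(1-\lambda_k)+\nu_k$.

The vectors $\bar\av_{\Tc}$ and $\bv$ are independent and centered, with mean
squared norms $1/t$ and $1/n$. This gives the two equalities. Finally,
$\kappa=(t-1)(1-\mu)=(n-1)\mu$ is at most $\min(t,n)-1$, and
\[
\EE\|\hv_{\Tc}\|^2=t(1-\mu)^2+n\mu^2=\kappa+(1-\mu)^2+\mu^2
\]
is at most $\kappa+1$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic Analysis\\ for Exact Support Recovery}\label{sec:main}

We begin by transferring \eqref{eq:chi} to inner products. This is the usual
polarization argument from the theory of random projections.

\begin{lemma}\label{lem:inner}
Let $\uv,\vv\in\RR^M$ be fixed linear combinations of
$\av_1,\dots,\av_N,\zv$ with $\EE\|\uv\|^2\,\EE\|\vv\|^2\le s$, where $s\ge1$.
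For $0<\epsilon<1$,
\[
\PP\big(|\uv^{\tp}\vv-\EE\,\uv^{\tp}\vv|\ge\epsilon\big)
\le 4e^{-M\epsilon^2/(8s)} .
\]
\end{lemma}

\begin{IEEEproof}
We may assume that neither vector is identically zero. Replacing $(\uv,\vv)$ by
$(c\uv,\vv/c)$, we may also assume $\EE\|\uv\|^2=\EE\|\vv\|^2\le\sqrt s$. With
$\wv_\pm=(\uv\pm\vv)/2$, we have $\uv^{\tp}\vv=\|\wv_+\|^2-\|\wv_-\|^2$. Each
$\|\wv_\pm\|^2$ is distributed as its mean times $\chi_M^2/M$, and the two means
add up to at most $\sqrt s$. Apply \eqref{eq:chi} to both with
$x=\epsilon/\sqrt s$.
\end{IEEEproof}

\begin{definition}
As in \cite{CH}, $\SNR=K/(M\sigma^2)$. The mean received energy is
\[
V=\EE\|\yv\|^2=K+M\sigma^2=(1+1/\SNR)K .
\]
\end{definition}

\begin{theorem}\label{thm:main}
For all $M\ge1$, $1\le K<N$ and $\sigma>0$, Algorithm~1 satisfies
\begin{equation}
P_e\le 9N^2\exp\left(-\frac{M}{256\,(1+1/\SNR)K}\right). \label{eq:main}
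\end{equation}
In particular, let $N\to\infty$ and $\SNR\to\delta_{\SNR}>0$, with
\[
M\ge1024\,(1+1/\delta_{\SNR})K\ln N .
\]
Then $P_e\le N^{-2+o(1)}$, and almost surely the support is recovered exactly
in $K$ iterations for all large $N$.
\end{theorem}

\begin{IEEEproof}
Let $\rho=e^{-M/(256V)}$. We may assume $\rho\le\frac12$, since otherwise
\eqref{eq:main} is trivial.

\emph{1) Bounds valid for every history.} We claim that, with high probability,
for all $j\in[N]$, $k\in[K]$ and non-empty $\Tc\subseteq\Sc$,
\begin{equation}
|\xi_{j,k}|<\tfrac14,\quad
(\bar\av_{\Tc}-\bv)^{\tp}\hv_{\Tc}>\tfrac34,\quad
\|\hv_{\Tc}\|^2<2K. \label{eq:good}
\end{equation}
Apply Lemma~\ref{lem:inner} with $\epsilon=\frac14$ to the three pairs
\[
(\av_j,\ \zv-\nu_k\av_j),\quad
(\bar\av_{\Tc}-\bv,\ \hv_{\Tc}),\quad
(\hv_{\Tc},\ \hv_{\Tc}/K).
\]
We can take $s=V$ for the first pair and, by Lemma~\ref{lem:proxy}, $s=2$ for
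the other two. Since $e^{-M/256}=\rho^V\le\rho^K$, the probability that
\eqref{eq:good} fails is at most
\[
4NK\rho+8\cdot2^K\rho^K\le(4NK+16)\rho .
\]

\emph{2) The genie run.} Put $\Tc_1=\Sc$, and obtain $\Tc_{k+1}$ from $\Tc_k$ by
deleting the index $i\in\Tc_k$ that maximizes $g_i(\Tc_k)$, with ties broken as
in Algorithm~1. By \eqref{eq:score}, all the sets $\Tc_k$ and vectors
$\hv_{\Tc_k}$ are functions of
\[
\Fc=\big(\zv,\ \bv,\ (\av_i)_{i\in\Sc}\big).
\]
For $j\notin\Sc$, the vector $\av_j-\bv$ is jointly Gaussian with $\Fc$ and
uncorrelated with it, because
$\EE[\av_j\bv^{\tp}]=\EE[\bv\bv^{\tp}]$. So it is independent of $\Fc$, and its
entries are i.i.d.\ $\Nc(0,(1-1/n)/M)$. Given $\Fc$, on the event
$\|\hv_{\Tc_k}\|^2<2K$, the variable $(\av_j-\bv)^{\tp}\hv_{\Tc_k}$ is thus a
centered Gaussian with variance at most $2K/M$. By \eqref{eq:gauss},
\begin{equation}
(\av_j-\bv)^{\tp}\hv_{\Tc_k}<\tfrac14
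\quad\text{for all } j\notin\Sc,\ k\in[K], \label{eq:wrong}
\end{equation}
outside a further event of probability at most $Kne^{-M/(64K)}\le Kn\rho$.

\emph{3) Comparison.} Suppose that \eqref{eq:good} and \eqref{eq:wrong} hold.
For $\Tc=\Tc_k$ and any $j\notin\Sc$,
\begin{align*}
\max_{i\in\Tc}g_i(\Tc)\ge\frac1t\sum_{i\in\Tc}g_i(\Tc)
&>\bar\av_{\Tc}^{\tp}\hv_{\Tc}-\tfrac14
>\bv^{\tp}\hv_{\Tc}+\tfrac12\\
&>\av_j^{\tp}\hv_{\Tc}+\tfrac14>g_j(\Tc).
\end{align*}
By Lemma~\ref{lem:proxy} and induction on $k$, Algorithm~1 makes the same
choices as the genie run, and so returns $\Sc$. Therefore
$P_e\le(4NK+16+Kn)\rho\le9N^2\rho$, which is \eqref{eq:main}. Under the
asymptotic hypothesis $\rho\le N^{-4+o(1)}$, and the almost sure statement
follows from the Borel--Cantelli lemma.
\end{IEEEproof}

Theorem~\ref{thm:main} contains \cite[Theorem~2]{CH}, with a constant that does
not depend on $\delta_K$. It also covers $K=o(N/\ln N)$, where the required $M$
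is smaller than $N$. If the factor $1/\sigma^2$ is dropped from
\eqref{eq:proxy}, the proof applies to noise-free measurements as well.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Extensions of the Analysis}\label{sec:ext}

\subsection{The Leading Constant}

The statement of \cite[Theorem~2]{CH} specifies no constant, but its proof
works with
\begin{equation}
M=4(M\sigma^2+K-1)\ln(K(N-K)). \label{eq:CHcount}
\end{equation}
We reach a smaller number by replacing the thresholds $\frac14$ above with
thresholds that depend on $t$.

\begin{theorem}\label{thm:const}
Fix $\eta>0$. If $K\to\infty$, $K<N$, and
\begin{equation}
M\ge(2+\eta)(K+2M\sigma^2)\ln(K(N-K)), \label{eq:sharp}
\end{equation}
then $P_e\to0$.
\end{theorem}

If $\SNR\to\delta_{\SNR}>0$, then $4(M\sigma^2+K-1)/(K+2M\sigma^2)$ tends to
$4(1+\delta_{\SNR})/(2+\delta_{\SNR})>2$. Hence \eqref{eq:CHcount} is indeed
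sufficient.

\begin{IEEEproof}
Since $Kn\ge N-1$, condition \eqref{eq:sharp} gives $M/K\to\infty$,
$M/\ln N\to\infty$ and $\sigma^2\to0$. Fix $\epsilon>0$ so small that
$c=2(1+\epsilon)$ satisfies $\sqrt{c/(2+\eta)}<1-3\epsilon$. By
Lemmas~\ref{lem:proxy} and~\ref{lem:inner}, outside an event of probability
$\Oc((N+2^K)e^{-M\epsilon^2/16})=o(1)$, we have for all $j$ and $\Tc$
\begin{gather*}
\big|\|\av_j\|^2-1\big|\le\epsilon,\qquad
(\bar\av_{\Tc}-\bv)^{\tp}\hv_{\Tc}\ge1-\epsilon,\\
\|\zv\|^2\le(1+\epsilon)M\sigma^2,\qquad
\|\hv_{\Tc}+\zv\|^2\le(1+\epsilon)V .
\end{gather*}
Also $|\bv^{\tp}\zv|\le\epsilon$ with probability $1-o(1)$, because
$\EE(\bv^{\tp}\zv)^2=\sigma^2/n$. On these events \eqref{eq:score} yields
\begin{equation}
\frac1t\sum_{i\in\Tc}g_i(\Tc)-g_j(\Tc)\ge1-3\epsilon-X_{\Tc}-Y_{j,\Tc},
\label{eq:gap}
\end{equation}
where $X_{\Tc}=-\bar\av_{\Tc}^{\tp}\zv$ and
$Y_{j,\Tc}=(\av_j-\bv)^{\tp}(\hv_{\Tc}+\zv)$.

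Let $\omega=(\ln N)^2$. Given a $\zv$ obeying the bound above, $X_{\Tc}$ is a
centered Gaussian with variance at most $c\sigma^2/(2t)$. By \eqref{eq:gauss},
\[
X_{\Tc}\le\sqrt{c\,\sigma^2\ln(\omega K/t)}\quad\text{for all }\Tc,
\]
outside a further event of probability at most
\[
\sum_{t=1}^K\binom Kt\Big(\frac{t}{\omega K}\Big)^t
\le\sum_{t\ge1}\Big(\frac e\omega\Big)^t=o(1).
\]
Conditioning on $\Fc$ as in step 2 of the previous proof, we likewise get, for
all $j\notin\Sc$ and $k\in[K]$, with $t=K-k+1$,
\[
Y_{j,\Tc_k}\le\sqrt{c\,(V/M)\ln(\omega nt)},
\]
outside a further event of probability at most
$\sum_{t\le K}1/(\omega t)=o(1)$. The two logarithms add up to
$\ln(\omega^2Kn)=(1+o(1))\ln(Kn)$, whatever the value of $t$. The
Cauchy--Schwarz inequality and \eqref{eq:sharp} now give
\begin{align*}
X_{\Tc_k}+Y_{j,\Tc_k}
&\le\sqrt{c\,(\sigma^2+V/M)\ln(\omega^2Kn)}\\
&\le\sqrt{c/(2+\eta)}+o(1).
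\end{align*}
So, for large $K$, \eqref{eq:gap} is positive for every wrong $j$ throughout
the genie run, and Algorithm~1 follows that run.
\end{IEEEproof}

\subsection{The Posterior Bound Behind the Proxy}

Theorem~1 and Corollary~1 of \cite{CH} show that $\gamma_j^{(k)}$ equals, up to
a constant independent of $j$, the lower bound that Jensen's inequality gives
for the log-posterior of $j\in\Sc$. We keep their Jensen step and replace the
divergence and trace calculations by counting indices and pairs.

Allow any $p_\ell\in(0,1)$, and let the prior probability of a $K$-set $\Sc$ be
proportional to $\prod_{\ell\in\Sc}p_\ell/(1-p_\ell)$, the product form used in
\cite{CH}. Fix a set $\Ic$ of size $k-1$, with residual $\rv^{(k)}$. Given
$\yv$, $\Am$ and $\Ic\subset\Sc$, the probability that $\Sc\setminus\Ic=\Uc$ is
$e^{f(\Uc)}/Z$, where $Z$ is a normalizing constant and
\begin{align*}
f(\Uc)&=\sum_{\ell\in\Uc}\theta_\ell
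-\frac1{\sigma^2}\sum_{\ell,m\in\Uc,\ \ell<m}\av_\ell^{\tp}\av_m,\\
\theta_\ell&=\ln\frac{p_\ell}{1-p_\ell}
+\frac{1}{\sigma^2}\Big(\av_\ell^{\tp}\rv^{(k)}-\frac12\|\av_\ell\|^2\Big).
\end{align*}
For $j\notin\Ic$, draw $\Uc_j$ uniformly from the $B=\binom{N-k}{K-k}$ possible
sets $\Uc$ that contain $j$. By Jensen's inequality,
\[
\ln\PP(j\in\Sc\mid\Ic\subset\Sc,\yv,\Am)\ge\ln(B/Z)+\EE_{\Uc_j}f(\Uc_j).
\]
An index outside $\Ic$ lies in $\Uc_j$ with probability $\lambda_k$, raised by
$1-\lambda_k$ if it is $j$. A pair of such indices lies in $\Uc_j$ with
probability $\lambda_k\lambda_{k+1}$, raised by $\lambda_k(1-\lambda_{k+1})$ if
it contains $j$. Up to a constant independent of $j$, the lower bound is
therefore
\[
(1-\lambda_k)\theta_j-\frac{\lambda_k(1-\lambda_{k+1})}{\sigma^2}
\sum_{\ell\notin\Ic\cup\{j\}}\av_\ell^{\tp}\av_j ,
\]
which is \eqref{eq:proxy}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
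\section{Conclusion}\label{sec:concl}

The scaling law of Chae and Hong follows from two tail bounds and one chain of
inequalities, in which the mean of the wrong columns stands between the average
correct column and each wrong one. The proof accounts for the dependence
between iterations and gives an explicit error bound for all $K<N$. For OMP,
Fletcher and Rangan \cite{FR} improved the leading constant by avoiding the
union bound over iterations. We leave open whether their method also lowers
\eqref{eq:sharp}.

\end{document}
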